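# Partial Learning of Closed Sets in Matroids Relative to Arbitrary Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper it is shown that a recursive learner can partially learn the class of all $A$-r.e. sets if and only if $A$ is low. Gao, Stephan, Wu and Yamamoto had obtained this for the oracles $A \leq_T K'$; here $A$ is arbitrary. Lowness remains necessary when the learner also receives negative data, may err on finitely many numbers and has to succeed only with probability above $1/2$. For learning from text, the characterisation extends to the closed $A$-r.e. sets of every r.e. matroid with an infinite r.e. independent set. This condition cannot be weakened to infinite dimension, and the threshold $1/2$ is optimal.

## 1 Introduction

This paper continues the study of learning closed sets in matroids by Harizanov and Stephan [8] and by Gao, Stephan, Wu and Yamamoto [4]. The criterion of interest is partial learning, where a correct hypothesis has to be the only one which the learner repeats infinitely often. Osherson, Stob and Weinstein [14] showed that one such learner succeeds on all r.e. sets. This led to the question for which oracles $A$ a learner without access to $A$ succeeds on all $A$-r.e. sets.

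The closest earlier result is [4, Theorem 18]: among the oracles $A \leq_T K'$, these are exactly the low ones. For arbitrary oracles, the equivalence was proven only for reliable learners [4, Corollary 20]. The bound $K'$ is built into the earlier proof, which approximates a real coding the oracle by a $K$-recursive sequence of rationals. Moreover, reliability makes a real difference for the related class of all $A$-recursive sets. That class has a reliable partial learner for only countably many $A$, but a partial learner for uncountably many $A$ [4, Theorems 21 and 23]. Subsequent work has treated constraints on partial learners [5, 6], partial learning of algebraic structures [2] and learning modulo r.e. equivalence relations [3]. It does not appear to have addressed the oracles $A \not\leq_T K'$ for the class of all $A$-r.e. sets.

The present work settles this case and strengthens the characterisation as follows.

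(a) For *every* oracle $A$, the class of all $A$-r.e. sets is partially learnable iff $A$ is low. The same holds for the closed $A$-r.e. sets of each r.e. matroid with an infinite r.e. independent set (Theorem 10). For matroids with a recursive dependence relation this gives a complete classification (Corollary 12).

(b) If $A$ is not low, the $A$-r.e. sets remain unlearnable when four relaxations are granted together: an informant in place of a text, an arbitrary hypothesis space, finitely many errors, and randomisation with success probability above $1/2$ (Theorem 10).

(c) Two natural further extensions are false. There is an r.e. matroid of infinite dimension whose closed $A$-r.e. sets are partially learnable for continuum many $A$ (Theorem 13). There are also continuum many $A$ for which two partial learners together learn all $A$-r.e. sets, so that success probability $1/2$ is attainable (Theorem 14).

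Recursion-theoretic notation follows Odifreddi [13] and Soare [16]. In particular, $K$ is the halting problem, $W_e^A$ is the set enumerated by the $e$-th oracle machine with oracle $A$, and $A$ is low iff $A' \leq_T K$.

**Definition 1 (Metakides and Nerode [12]).** An *r.e. matroid* $(\mathbb{N},\Phi)$ consists of an enumeration operator $\Phi$ such that, for all $S \subseteq \mathbb{N}$ and $a,b \in \mathbb{N}$,

- $S \subseteq \Phi(S) = \Phi(\Phi(S))$;
- $a \in \Phi(S \cup \{b\}) - \Phi(S)$ implies $b \in \Phi(S \cup \{a\})$.

The sets $\Phi(S)$ are called *closed*, and $C_\Phi^A$ denotes the class of the closed $A$-r.e. sets. A set $I$ is *independent* iff no $a \in I$ lies in $\Phi(I-\{a\})$. The matroid is *Noetherian* iff each closed set is the closure of a finite set. Its *dependence relation* is the relation $a \in \Phi(D)$ between numbers $a$ and finite sets $D$.

**Remark 2.** Being an enumeration operator, $\Phi$ is monotone, and each member of $\Phi(S)$ lies in the closure of a finite subset of $S$. If $S$ and $D$ are subsets of an independent set $I$, then
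$$\Phi(S) \cap \Phi(D) = \Phi(S \cap D).$$
To see this, let $x$ belong to the left side and let $E \subseteq S$ be a minimal finite set with $x \in \Phi(E)$. Any $y \in E-D$ would satisfy $y \in \Phi((E-\{y\}) \cup \{x\}) \subseteq \Phi(I-\{y\})$, which is impossible. Hence $E \subseteq S \cap D$.

The set $\{x : x \notin \Phi(\{y : y<x\})\}$ is independent and generates $\mathbb{N}$; it is called the *greedy basis*. It is infinite iff the matroid is not Noetherian, and it is recursive whenever the dependence relation is recursive.

## 2 Learnability

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the members of $L$ occur. The *informant* for $L$ is the sequence $L(0)\,L(1)\ldots$ of its characteristic values. A *learner* is a Turing machine without oracle which reads such a sequence and outputs indices from time to time. Unless stated otherwise, the data is a text and the index $e$ stands for $W_e^A$.

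**Definition 3 ([4, 14]).** A learner *partially learns* $L$ iff on each text for $L$ there is exactly one index which it outputs infinitely often, and this index stands for $L$. It partially learns a class iff it partially learns every member. It is *reliable* iff it outputs no index infinitely often on any text for a set which it does not partially learn.

The positive results below rely on the following known fact.

**Theorem 4 (Gao, Stephan, Wu and Yamamoto [4, Theorem 18]).** *If $A$ is low then the class of all $A$-r.e. sets is reliably partially learnable.*

Taking $A=\emptyset$ and translating indices in a one-one way, one sees that every class of r.e. sets is reliably partially learnable with indices relative to any oracle.

The negative results will be proven for a much more liberal criterion. Its randomisation is of the kind studied by Pitt [15] for learning in the limit.

**Definition 5.** A class $C$ is *loosely partially learnable* from text iff there are a sequence $H_0,H_1,\ldots$ of arbitrary sets and a learner with access to fair coin tosses such that the following holds for every $L \in C$ and every text for $L$. With probability strictly above $1/2$, the learner outputs exactly one index $e$ infinitely often and $H_e$ is a finite variant of $L$. Loose partial learnability from informant is defined in the same way.

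## 3 Covering Sets which are Left-R.E. Relative to an Oracle

This section contains the recursion-theoretic core of the paper. Strings are binary, $\lambda$ is the empty string, and sets are identified with infinite binary sequences. The symbols $\preceq$ and $\prec$ denote prefix and proper prefix. A finite or infinite sequence $X$ is *right of* $Y$, and $Y$ is *left of* $X$, iff $\rho 1 \preceq X$ and $\rho 0 \preceq Y$ for some $\rho$. This relation is transitive.

Let $\mathrm{cut}(Z)$ be the set of all strings which are not right of $Z$. The set $Z$ is *left-$A$-r.e.* iff $\mathrm{cut}(Z)$ is $A$-r.e., and *left-r.e.* iff $\mathrm{cut}(Z)$ is r.e. The following criterion will be used three times.

$(*)$ Assume that no member of an $A$-recursive sequence of strings is right of $Z$ and that every prefix of $Z$ is a prefix of some member. Then $Z$ is left-$A$-r.e.

Indeed, $\mathrm{cut}(Z)$ then consists of the strings which are a prefix of some member or left of some member.

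**Definition 6.** For a recursive function $M:\{0,1\}^* \to \mathbb{N}$, let
$$P_e=\{Z : M(\sigma)=e \text{ for infinitely many } \sigma \prec Z\}.$$
The function $M$ is a *bounded cover for $A$* iff

- every left-$A$-r.e. set belongs to some $P_e$, and
- there is a recursive function $c$ such that each $P_e$ has at most $c(e)$ left-r.e. members.

The aim is to show that only low sets have a bounded cover. The first step uses late stages supplied by the oracle to approximate $K$-recursive extensions. This device goes back to Jockusch and Posner [9] and also appears in [4, Theorem 21]. Working with left-$A$-r.e. sets makes it applicable to partial functions.

**Proposition 7.** *Assume that $A$ has a bounded cover. Then every partial $A$-recursive function is bounded on its domain by a total $K$-recursive function. In particular, $A' \leq_T A \oplus K$.*

**Proof.** Let $M$ be the cover. Say that $\tau$ *excludes* $e$ iff $M(\rho) \neq e$ for all $\rho \succeq \tau$. Every string $\sigma$ has an extension which excludes $e$. Otherwise one could compute a member of $P_e$ above each string $\sigma 0^k1$ by repeatedly searching for a proper extension with $M$-value $e$, and $P_e$ would have infinitely many recursive members.

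Exclusion is decidable relative to $K$ and is inherited by extensions. So there is a $K$-recursive function $\eta$ such that $\sigma 1\eta(i,\sigma)$ excludes all $e \leq i$. Let $\eta_s$ be a recursive approximation to $\eta$, and let $u$ be a $K$-recursive function with $\eta_s(i,\sigma)=\eta(i,\sigma)$ for all $s \geq u(i,\sigma)$.

Given a partial $A$-recursive function $t$, let $\sigma_0=\lambda$ and
$$\sigma_{i+1}=\begin{cases}\sigma_i\,1\,\eta_{t(i)}(i,\sigma_i) & \text{if } t(i) \text{ is defined};\\ \sigma_i\,0 & \text{otherwise.}\end{cases}$$
Let $Z$ be the union of the $\sigma_i$. For each $s$, carry out the first $s$ steps of this definition using only the values of $t$ computed within time $s$. At the first step which differs from the true one, if there is one, the resulting string has a $0$ where $Z$ has a $1$. Any fixed number of steps is correct for large $s$. So $Z$ is left-$A$-r.e. by $(*)$, and $Z \in P_e$ for some $e$.

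No prefix of $Z$ excludes $e$. Hence $t(i)<u(i,\sigma_i)$ for all $i \geq e$ in the domain of $t$. Let $S_e=\{\sigma_e\}$ and, for $i \geq e$,
$$S_{i+1}=\{\sigma 0 : \sigma \in S_i\} \cup \{\sigma 1\eta_s(i,\sigma) : \sigma \in S_i \wedge s<u(i,\sigma)\}.$$
Explicit lists of these finite sets can be computed with $K$, and $\sigma_i \in S_i$ by induction. Thus $\max\{u(i,\sigma) : \sigma \in S_i\}$ bounds $t(i)$ for $i \geq e$. The values below $e$ are covered by a finite table.

For the last statement, let $t(i)$ be the running time of $\varphi_i^A(i)$. ∎

It remains to show that $A \leq_T K$. The bits of $A$ will be coded at very sparse positions. The arrangement, with one surviving position in each column, is borrowed from Gutteridge's proof that there is no minimal enumeration degree [7].

**Proposition 8.** *For every $K$-recursive function $h$ there is an r.e. set $V$ with complement $\{w_0,w_1,\ldots\}$ such that, for all $n$, the number $w_n$ has the form $\langle n,j\rangle$ and $w_{n+1}>w_n+h(w_n)$.*

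**Proof.** Let $h_s$ be a recursive approximation to $h$ and let $w_{n,0}=\langle n,0\rangle$. If $n>0$ and $w_{n,s} \leq w_{n-1,s}+h_s(w_{n-1,s})$, let $w_{n,s+1}=\langle n,s+1\rangle$. Otherwise let $w_{n,s+1}=w_{n,s}$. By induction on $n$, the numbers $w_{n,s}$ converge to limits $w_n$ which satisfy the required inequalities. The r.e. set
$$V=\{\langle n,j\rangle : \exists s \geq j\,[w_{n,s} \neq \langle n,j\rangle]\}$$
omits exactly these limits. ∎

**Theorem 9.** *Every set which has a bounded cover is low.*

**Proof.** Let $M$ be a bounded cover for $A$ with bound $c$. The plan is to build a left-$A$-r.e. set $Z$ which, for the least $e$ with $Z \in P_e$, passes from one prefix with $M$-value $e$ to the next by a $K$-recursive rule. At sparse positions the rule consults a bit of $A$. Only $c(e)$ choices of these bits will allow the rule to continue forever, and this will give $A \leq_T K$.

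*First part: the rule.* Apply Proposition 7 to $(j,\rho) \mapsto \varphi_j^A(\rho)$, and let $g(\rho)$ be the maximum of the resulting bounds over $j \leq |\rho|$. Then $g$ is $K$-recursive, and every partial $A$-recursive $\psi$ satisfies $\psi(\rho) \leq g(\rho)$ for almost all $\rho$ in its domain. By increasing $g$, one may assume that it has a recursive approximation $g_s$ which is nondecreasing in $s$.

Call $\tau$ a *successor* of $\nu$ iff
$$\nu \prec \tau, \qquad M(\tau) \leq M(\nu), \qquad M(\sigma)>M(\nu) \text{ whenever } \nu \prec \sigma \prec \tau.$$
Distinct successors of $\nu$ are incomparable. A successor $\tau \succeq \nu b$ of $\nu$, where $b \in \{0,1\}$, is *short* iff $|\tau| \leq g(\nu b)$.

Let $r_b(\nu)$ be the rightmost short successor of $\nu$ which extends $\nu b$, and let $r_*(\nu)$ be the rightmost of all short successors of $\nu$. Each of these values is left undefined if there is no such string, or if the rightmost such string has an $M$-value different from $M(\nu)$. With the oracle $K$ one can decide whether these values are defined and compute them if they are.

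Assume that all iterates $r_*^k(\nu)$ are defined, and let $Y$ be their union. Then $Y \in P_{M(\nu)}$. Furthermore, $Y$ is left-r.e. To see this, start for given $s$ at $\nu$ and pass up to $s$ times to the rightmost successor which is short according to $g_s$, stopping if there is none. As $g_s \leq g$, the string obtained is a prefix of $Y$ or left of $Y$. Any fixed number of steps is correct for large $s$, so $(*)$ applies with the empty oracle.

Let $E_m$ be the finite set of strings obtainable from strings of length at most $m$ by at most $m+1$ applications of $r_0,r_1,r_*$. Let $h(m)$ be the least $k$ with the following property:

> For no $e$ does $E_m$ contain $c(e)+1$ pairwise incomparable strings $\nu$ such that $M(\nu)=e$ and $r_*^k(\nu)$ is defined.

Such a $k$ exists. For large $k$, the value $r_*^k(\nu)$ with $\nu \in E_m$ is defined only if all iterates are, and incomparable strings of this kind yield distinct left-r.e. members of $P_e$. Hence $h$ is total and $K$-recursive. Fix $V$ and $w_0,w_1,\ldots$ for this $h$ by Proposition 8, together with a recursive enumeration $V_s$ of $V$.

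*Second part: the construction.* Let $a(\langle n,j\rangle)=A(n)$. Let $d(\sigma)$ be the number of $\rho \prec \sigma$ with $M(\rho)=M(\sigma)$. Using the oracle $A$, one builds strings $\zeta_s$ and a partial function $\psi$, starting with $\zeta_0=\lambda$. Stage $s$ consists of three steps.

1. For all $\nu,b$ such that $\zeta_s$ is a successor of $\nu$, $\nu b \preceq \zeta_s$ and $\psi(\nu b)$ is still undefined, let $\psi(\nu b)=|\zeta_s|$. A successor $\tau \succeq \nu b$ of any string $\nu$ is now an *approved* successor of $\nu$ iff $|\tau| \leq g_s(\nu b)$, or $\psi(\nu b)$ has been defined and $|\tau| \leq \psi(\nu b)$.

2. Determine for each $\sigma \preceq \zeta_s$ whether it is *active*.
   - (A) If some $\nu \prec \sigma$ has an approved successor properly extending $\sigma$, take the shortest such $\nu$. Then $\sigma$ is active iff this $\nu$ has an approved successor extending $\sigma 1$.
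   - (B) Otherwise, $\sigma$ is active iff either $a(d(\sigma))=1$, or $d(\sigma) \in V_s$ and $\sigma$ has an approved successor extending $\sigma 1$.

3. If there is an active $\sigma$ with $\sigma 0 \preceq \zeta_s$, let $\zeta_{s+1}=\sigma 1$ for the shortest such $\sigma$. Otherwise let $\zeta_{s+1}=\zeta_s 0$.

Approval is permanent, and each string has only finitely many successors which are ever approved.

Each $\zeta_{s+1}$ extends $\zeta_s$ or is right of it. Once a prefix has settled, the next bit is present at all later stages and can change only from $0$ to $1$. So the $\zeta_s$ converge to a set $Z$, which is left-$A$-r.e. by $(*)$.

An abandoned prefix never returns, and all proper prefixes of $\zeta_{s+1}$ are prefixes of $\zeta_s$. Hence each $\sigma \prec Z$ equals some $\zeta_s$, and it remains a prefix from its first appearance onwards. Furthermore, step 3 gives the following.

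$(**)$ Let $\sigma \prec Z$. If $\sigma$ is active at almost all stages then $\sigma 1 \prec Z$. If $\sigma$ is never active then $\sigma 0 \prec Z$.

*Third part: $Z$ follows the rule.* Let $e$ be least with $Z \in P_e$. Let $\nu_0 \prec \nu_1 \prec \ldots$ be the prefixes of $Z$ with $M$-value $e$, so that $d(\nu_m)=m$. There is an $m_0$ such that all $m \geq m_0$ satisfy the following conditions.

- (i) $\nu_{m+1}$ is a successor of $\nu_m$.
- (ii) The successors of $\nu_m$ which are ever approved are exactly the short ones.
- (iii) No $\rho \prec \nu_m$ ever has an approved successor properly extending $\nu_m$.

Condition (i) holds because only finitely many prefixes of $Z$ have an $M$-value below $e$. Condition (ii) holds because $\psi$ is partial $A$-recursive and so exceeds $g$ only finitely often. For (iii), a string $\rho \prec \nu_m$ with a successor properly extending $\nu_m$ must satisfy $M(\rho)<M(\nu_m)=e$. Only finitely many prefixes of $Z$ satisfy this inequality, and each has only finitely many approved successors.

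The claim is now that, for all $m \geq m_0$,
$$\nu_{m+1}=\begin{cases} r_*(\nu_m) & \text{if } m \in V;\\ r_{a(m)}(\nu_m) & \text{if } m \notin V.\end{cases} \tag{1}$$
Fix $m \geq m_0$, write $\nu=\nu_m$ and let $b$ be the bit with $\nu b \prec Z$. It is shown first that $\nu_{m+1}=r_b(\nu)$.

By (i), there is a first stage $s$ at which $\zeta_s$ is a successor of $\nu$ extending $\nu b$. Step 1 approves it at once. For $t \geq s$, let $\tau_t$ be the rightmost successor of $\nu$ which extends $\nu b$ and is approved at stage $t$. These strings move only to the right. By (ii), they converge to the rightmost short successor $\tau$ of $\nu$ which extends $\nu b$.

By induction on $t \geq s$, the string $\zeta_t$ is not right of $\tau_t$. This is clear for $t=s$. Assume that it holds for $t$, but that $\zeta_{t+1}$ is right of $\tau_t$. Appending a $0$ cannot cause this. So $\zeta_{t+1}=\sigma 1$ for some $\sigma \prec \zeta_t$ which is active at stage $t$. As $\sigma$ is not right of $\tau_t$, it follows that $\sigma 0 \preceq \tau_t$. Moreover $\nu b \preceq \sigma$, since $\nu b$ is never abandoned.

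By (iii), case (A) therefore applies to $\sigma$, with $\nu$ as the shortest string. As $\sigma$ is active, $\nu$ has at stage $t$ an approved successor extending $\sigma 1$. This contradicts the choice of $\tau_t$. So $\zeta_{t+1}$ is not right of $\tau_t$, and hence not right of $\tau_{t+1}$. This completes the induction and shows that $Z$ is not right of $\tau$.

If $Z$ were left of $\tau$, there would be a $\sigma \succeq \nu b$ with $\sigma 0 \prec Z$ and $\sigma 1 \preceq \tau$. By (iii) and case (A), this $\sigma$ would be active at almost all stages, contrary to $(**)$. Hence $\tau \prec Z$. Since distinct successors of $\nu$ are incomparable, $\tau=\nu_{m+1}$. In particular $M(\tau)=e$, so that $\nu_{m+1}=r_b(\nu)$.

It remains to determine $b$. By (iii), the string $\nu$ itself always falls under case (B).

- If $m \notin V$, then $\nu$ is active iff $a(m)=1$. So $b=a(m)$ by $(**)$.
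- If $m \in V$ and $b=1$, then $r_b(\nu)=r_*(\nu)$ by definition.
- If $m \in V$ and $b=0$, then by $(**)$ there is no short successor of $\nu$ extending $\nu 1$. Again $r_b(\nu)=r_*(\nu)$.

This proves (1).

*Fourth part: computing $A$ from $K$.* Fix $n_0$ with $w_{n_0} \geq m_0$. Let $\mu_\lambda=\nu_{w_{n_0}}$. For a string $\alpha$, a bit $b$ and $n=n_0+|\alpha|$, let
$$\mu_{\alpha b}=r_*^{\,w_{n+1}-w_n-1}\bigl(r_b(\mu_\alpha)\bigr)$$
whenever the right side is defined. The set $S=\{\alpha : \mu_\alpha \text{ is defined}\}$ is a $K$-recursive binary tree. As $a(w_n)=A(n)$, equation (1) shows that $A(n_0)\,A(n_0+1)\ldots$ is an infinite branch of $S$.

Consider any $n \geq n_0$ with $w_n \geq |\mu_\lambda|$. The strings $r_b(\mu_\alpha)$ with $\alpha b \in S$ and $|\alpha|=n-n_0$ have the following properties.

- They have the $M$-value $e$.
- They belong to $E_{w_n}$, since they arise from $\mu_\lambda$ in $w_n-w_{n_0}+1$ steps.
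- They are incomparable for distinct $\alpha b$, since $r_j(\mu_\beta)$ always extends $\mu_\beta j$ for $j \in \{0,1\}$.
- The function $r_*$ can be applied to each of them $w_{n+1}-w_n-1 \geq h(w_n)$ times.

By the definition of $h$, there are at most $c(e)$ of them. So almost all levels of $S$ have at most $c(e)$ nodes, and $S$ has only finitely many infinite branches. Each of these is isolated and therefore $K$-recursive. Thus $A \leq_T K$, and Proposition 7 gives $A' \leq_T K$. ∎

## 4 The Class of all Closed $A$-R.E. Sets

The main result follows by extracting a bounded cover from a learner.

**Theorem 10.** *Let $A$ be any set and let $(\mathbb{N},\Phi)$ be an r.e. matroid with an infinite r.e. independent set. Then the following conditions are equivalent.*

1. *$A$ is low;*
2. *$C_\Phi^A$ is reliably partially learnable;*
3. *$C_\Phi^A$ is partially learnable;*
4. *$C_\Phi^A$ is loosely partially learnable from text.*

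*If the dependence relation is recursive, then they are also equivalent to*

5. *$C_\Phi^A$ is loosely partially learnable from informant.*

**Proof.** Theorem 4 shows that condition 1 implies condition 2. The implications from 2 to 3 and from 3 to 4 are immediate. Condition 4 implies condition 5, since a text can be computed from the informant.

Now assume condition 4, witnessed by a learner $N$ and sets $H_0,H_1,\ldots$. Enumerate an infinite r.e. independent set $I$ recursively and without repetitions as $b_{\sigma,j}$, where $\sigma \in \{0,1\}^*$ and $j \in \mathbb{N}$. For each set $Z$, let
$$I_Z=\{b_{\sigma,j} : \sigma \in \mathrm{cut}(Z) \wedge j \in \mathbb{N}\} \quad\text{and}\quad L_Z=\Phi(I_Z).$$
By independence, $L_Z \cap I=I_Z$. Hence $L_Y$ and $L_Z$ differ at infinitely many numbers whenever $Y \neq Z$. If $Z$ is left-$A$-r.e. then $L_Z \in C_\Phi^A$. Furthermore, a text $T_Z$ for $L_Z$ can be computed uniformly from $Z$.

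For a finite set $F$ and a rational $q>1/2$, let $R_{F,q}$ be the class of all $Z$ such that, with probability at least $q$, the learner $N$ outputs on $T_Z$ some member of $F$ infinitely often. These classes have three properties.

First, they are uniformly $\Pi^0_2$. Let $p_k(Z,F)$ be the probability that at least $k$ outputs of $N$ on $T_Z$, counted with repetitions, lie in $F$. This number can be approximated from below uniformly in $Z$, $F$ and $k$. It is nonincreasing in $k$, and
$$Z \in R_{F,q} \iff \forall k\,[p_k(Z,F)>q-2^{-k}].$$

Second, every left-$A$-r.e. set $Z$ lies in some $R_{F,q}$. The event that $N$ succeeds on $T_Z$ is the union over $e$ of the events that it succeeds with the index $e$. Finitely many of these already have a total probability above $1/2$.

Third, $R_{F,q}$ has at most $|F|$ left-r.e. members. For such a member $Z$, the event that $N$ succeeds on $T_Z$ and the event that it outputs a member of $F$ infinitely often both have probability above $1/2$. So they intersect, and $H_e$ is a finite variant of $L_Z$ for some $e \in F$. No $e$ can serve two different sets $Z$.

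List these classes effectively as $R_0,R_1,\ldots$. By the normal form for $\Pi^0_2$ classes, there is a recursive predicate $U$ such that $Z \in R_i$ iff $U(i,\rho)$ holds for infinitely many $\rho \prec Z$. For a string $\sigma$ of length $\langle i,n\rangle \geq n$, let $M(\sigma)=2i$ if $U(i,\rho)$ holds for the prefix $\rho$ of $\sigma$ of length $n$. Let $M(\sigma)=2|\sigma|+1$ otherwise. Then $P_{2i}=R_i$ and $P_{2i+1}=\emptyset$. So $M$ is a bounded cover for $A$, and $A$ is low by Theorem 9.

Finally, assume condition 5 and that the dependence relation is recursive. Take the greedy basis as $I$; it is infinite and recursive. Given $x$, one can find a finite $D \subseteq I$ with $x \in \Phi(D)$. By Remark 2, $x \in L_Z$ iff $x \in \Phi(I_Z \cap D)$. Thus the informant for $L_Z$ can be computed uniformly from $Z$. The argument above, with this informant in place of $T_Z$, shows that $A$ is low. ∎

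Taking $\Phi(S)=S$ removes the hypothesis $A \leq_T K'$ from [4, Theorem 18] and the reliability requirement from [4, Corollary 20].

**Corollary 11.** *For every set $A$, the class of all $A$-r.e. sets is partially learnable from text iff it is partially learnable from informant iff $A$ is low.*

**Corollary 12.** *Let $(\mathbb{N},\Phi)$ be a matroid with a recursive dependence relation and let $A$ be any set. Then $C_\Phi^A$ is partially learnable iff the matroid is Noetherian or $A$ is low. The same holds for each of the other learning criteria in Theorem 10.*

**Proof.** If the matroid is Noetherian, then all closed sets are r.e. and the observation after Theorem 4 applies. Otherwise the greedy basis is an infinite recursive independent set, and Theorem 10 applies. ∎

For example, consider the vector space of rational sequences with finitely many nonzero entries. Its $A$-r.e. subspaces are partially learnable exactly when $A$ is low.

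## 5 Limits of the Characterisation

One might ask whether Corollary 12 holds for all r.e. matroids. As there are only countably many low sets, the next result shows that it does not. Andrews and Sorbi [1, proof of Theorem 3.3] built r.e. equivalence relations such that each r.e. set meeting infinitely many classes meets all of them. The proof below carries out their strategy along a perfect tree of oracles.

**Theorem 13.** *There are a non-Noetherian r.e. matroid $(\mathbb{N},\Phi)$ and continuum many oracles $A$ such that all members of $C_\Phi^A$ are r.e. For these oracles, $C_\Phi^A$ is reliably partially learnable.*

**Proof.** One enumerates an equivalence relation, starting with equality, and lets $\Phi(S)$ be the union of the classes meeting $S$. At each stage the classes are ordered by their least elements. One also maintains strings $T(\alpha)$, initially with $T(\alpha)=\alpha$ and with every $\alpha$ unmarked. Let $W_e^\tau$ be the finite set enumerated within $|\tau|$ steps using only the oracle bits in $\tau$.

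At stage $s$, an unmarked $\alpha$ of length $n=\langle e,j\rangle \leq s$ needs attention iff there are $\tau \succeq T(\alpha)$ with $|\tau| \leq s$ and $x \in W_e^\tau$ outside the first $n+1$ classes. The length-lexicographically least such $\alpha$, if there is one, acts as follows.

- The classes of $x$ and $j$ are merged.
- $T(\alpha\gamma)$ is redefined as $\tau\gamma$ for all $\gamma$.
- The string $\alpha$ becomes marked and its proper extensions become unmarked.

Each $\alpha$ acts at most once after its proper prefixes have stopped acting. So $T$ converges to a perfect tree. As $j \leq n$ lies in one of the first $n+1$ classes, an action at level $n$ keeps these classes distinct and preserves their least elements. Hence infinitely many classes remain in the limit, and the matroid is not Noetherian.

Let $A$ be an infinite branch of the limit tree and let $W_e^A$ be closed. If $W_e^A$ consists of finitely many classes, it is r.e. Otherwise, given $j$, take $\alpha$ of length $n=\langle e,j\rangle$ with $T(\alpha) \prec A$. Some $x \in W_e^A$ is outside the first $n+1$ classes at all large stages. So $\alpha$ is eventually marked forever, as it would otherwise need attention at almost all stages. Then $W_e^{T(\alpha)}$ meets the class of $j$, and $j \in W_e^A$. Thus $W_e^A=\mathbb{N}$. ∎

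The last result concerns the threshold $1/2$. Its proof uses two published facts.

- There are two nonrecursive r.e. sets such that every set which is r.e. relative to each of them is r.e. This is the existence of a minimal pair of co-r.e. enumeration degrees, due to Gutteridge; see McEvoy and Cooper [11, Section 3].
- Every nonrecursive r.e. set computes a 1-generic set; see [13, 16].

Together they provide 1-generic sets $G_0,G_1 \leq_T K$ such that every set which is both $G_0$-r.e. and $G_1$-r.e. is r.e. The tree below is built by the movable marker method of Jockusch and Soare [10], and the padding in the learner is that of [4, Theorem 23].

**Theorem 14.** *There are a learner $N$ and continuum many oracles $A$ such that $N$ partially learns every $A$-r.e. set which is not r.e.*

**Proof.** Say that $\sigma$ *decides* $(e,x)$ iff $x \in W_e^\sigma$ or no $\tau \succeq \sigma$ satisfies $x \in W_e^\tau$. In this case $\sigma$ determines the value $W_e^B(x)$ for all $B \succ \sigma$. A string is *$s$-decisive* iff it decides all $(e,x)$ with $e,x<s$. Strings $\sigma,\tau$ *$(e,i)$-disagree* iff, for some $x<\min\{|\sigma|,|\tau|\}$, $\sigma$ decides $(e,x)$ and $\tau$ decides $(i,x)$ with different values. All these notions are $K$-recursive and are inherited by extensions. By genericity, each sequence $\sigma G_j$ has an $s$-decisive prefix for every $s$.

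*The construction.* Using the oracle $K$, one defines strings $T_s(\gamma)$ for $|\gamma| \leq s$ and finite sets $F_s$ of $s$-decisive strings. Initially $T_0(\lambda)=\lambda$ and $F_0=\{\lambda\}$.

A requirement of level $n$ is a tuple $(\alpha,\beta,e,i)$ with $\alpha \neq \beta$, $|\alpha|=|\beta|=n$ and $e,i<n$. It needs attention at a stage $s \geq n$ iff $T_s(\alpha),T_s(\beta)$ do not $(e,i)$-disagree, but some $\sigma,\tau \in F_s$ with $\sigma \succeq T_s(\alpha)$ and $\tau \succeq T_s(\beta)$ do. Stage $s$ proceeds as follows.

1. If some requirement needs attention, choose one of least level. Move the values at $\alpha$ and $\beta$ to $\sigma$ and $\tau$, and discard the values at proper extensions of $\alpha$ and $\beta$. All other values are carried over to $T_{s+1}$.
2. Fill in the missing values up to level $s+1$ in order of length, choosing $T_{s+1}(\gamma b)$ as an $(s+1)$-decisive extension of $T_{s+1}(\gamma)b$.
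3. Put into $F_{s+1}$ all $T_{s+1}(\gamma)$ with $|\gamma|=s+1$. For each $\gamma$ with $|\gamma| \leq s$ and each $j \in \{0,1\}$, also put in one $(s+1)$-decisive prefix of $T_{s+1}(\gamma)G_j$ which is longer than $T_{s+1}(\gamma)$ and than all members of $F_s$.

Every member of $F_{s+1}$ properly extends a member of $F_s$. Indeed, for $|\gamma| \leq s$, either $T_{s+1}(\gamma)$ already extends a member of $F_s$, or $|\gamma|<s$ and $T_{s+1}(\gamma)=T_s(\gamma)$. In the latter case $F_s$ contains a prefix of each $T_{s+1}(\gamma)G_j$. In particular, the members of $F_s$ have length at least $s$.

Once the levels below $n$ have stopped acting, the values at level $n$ are only extended, so each requirement of level $n$ acts at most once more. Hence the $T_s$ converge to a perfect tree $T$. Let $Q$ be the class of its infinite branches. Let $Q^+$ be the class of all sets which have a prefix in every $F_s$. Then
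$$Q \subseteq Q^+ \subseteq Q \cup \{T(\gamma)G_j : \gamma \in \{0,1\}^* \wedge j \in \{0,1\}\}. \tag{2}$$
For the first inclusion, note that $T_t(\gamma)$ extends a member of $F_s$ whenever $|\gamma|=s \leq t$. For the second, assume that $B \in Q^+$ extends no $T(\gamma)$ with $|\gamma|=n$. For large $s$, a prefix of $B$ in $F_s$ must then be a prefix of one of the finitely many sequences $T(\gamma)G_j$ with $|\gamma|<n$. So $B$ is one of these sequences.

*The choice of the oracles.* Assume that $L=W_e^A=W_i^B$ for distinct $A,B \in Q$. Choose distinct $\alpha,\beta$ of the same length $n>\max\{e,i\}$ with $T(\alpha) \prec A$ and $T(\beta) \prec B$. The strings $T(\alpha),T(\beta)$ do not $(e,i)$-disagree.

If $W_e^{T(\alpha)G_j} \neq L$ for some $j$, then for all large $s$ the set $F_s$ would contain $(e,i)$-disagreeing prefixes of $T(\alpha)G_j$ and $B$. The requirement $(\alpha,\beta,e,i)$ would need attention at almost all stages, which is impossible. So $L$ is r.e. relative to both $G_0$ and $G_1$, and hence r.e.

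Thus each set which is not r.e. is r.e. relative to at most one member of $Q$. Remove from $Q$ those oracles which enumerate a non-r.e. set that is $G_0$-r.e. or $G_1$-r.e. Only countably many are removed, so continuum many remain. By (2), each remaining $A$ has the following property.

$(\dagger)$ If $L$ is $A$-r.e. but not r.e., and $L=W_e^B$ with $B \in Q^+$, then $B=A$.

*The learner.* Say that $e$ *passes test* $s>e$ on $L$ iff some member of $F_s$ decides $(e,x)$ with the value $L(x)$ for every $x<s$. Any such member of $F_{s+1}$ extends such a member of $F_s$. By König's Lemma, $e$ passes all tests iff $L=W_e^B$ for some $B \in Q^+$.

The outcome of a test can be computed from $K$ and $L(0),\ldots,L(s-1)$. It is therefore the limit of guesses computed from any text for $L$. At time $t$, an index $e \leq t$ *qualifies* iff the current guesses for its tests $e+1,\ldots,e+k+1$ are all positive, where $k$ is the number of its earlier qualifications. So $e$ qualifies infinitely often iff it passes all tests.

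Fix a one-one recursive function $\mathrm{pad}$ with $W^B_{\mathrm{pad}(e,l)}=W_e^B$ for all $B,e,l$. Whenever $e$ qualifies, $N$ outputs $\mathrm{pad}(e,l)$, where $l$ is the total number of qualifications of indices below $e$ so far.

Now let $A$ be one of the remaining oracles and let $L$ be $A$-r.e. but not r.e. As $A \in Q^+$, there is a least $e$ which passes all tests on $L$. By $(\dagger)$, $W_e^A=L$. For this $e$ the counter $l$ converges, so one index $\mathrm{pad}(e,l)$ is output infinitely often. Smaller indices qualify only finitely often, and for larger indices the counter tends to infinity. Hence no other hypothesis is output infinitely often. ∎

**Corollary 15.** *For continuum many oracles $A$, the class of all $A$-r.e. sets is the union of two partially learnable classes but is not itself partially learnable. For these oracles it can be partially learnt with probability at least $1/2$, but not with probability above $1/2$.*

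**Proof.** Take the oracles of Theorem 14 which are not low. The two classes are the r.e. sets and the remaining $A$-r.e. sets. Choosing between their learners by one coin toss succeeds with probability at least $1/2$. The negative statements follow from Theorem 10. ∎
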